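# A short convergence proof for a multiplicative iterative algorithm in convex programming

Claude

*Autonomous unpublished manuscript*

We give a short proof that Eggermont's explicit multiplicative algorithm, started at a positive point, converges to a minimizer of a convex function on the nonnegative orthant. The function must have a locally Lipschitz gradient and attain its minimum; compact level sets are not needed. The Lipschitz constant in the step rule must hold between successive iterates and be bounded on bounded sets, as the original proof also requires. One inequality gives boundedness, optimality, convergence and an $O(1/n)$ rate for the function values. A separate example shows that the theorem is false if the constant is taken only over the segment printed in the original report.

*Key words:* multiplicative iterative algorithms, convex programming, Kullback-Leibler divergence, nonnegative least squares.

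*Mathematics Subject Classification:* 65K05, 90C25.

## 1. Introduction

This note concerns the problem

$$\text{minimize } l(x)\quad\text{subject to } x\ge 0, \tag{1.1}$$

where $l$ is convex with a locally Lipschitz gradient, and the explicit algorithm of EGGERMONT [5],

$$x_j^{n+1}=x_j^n\big/\bigl(1+\omega_n[\nabla l(x^n)]_j\bigr),\qquad j=1,\dots,N. \tag{1.2}$$

The main result of [5], Theorem 5.2, says that if $l$ has compact level sets and $\omega_n$ follows the rule (2.1) below, then the iterates from any $x^0>0$ converge to a solution of (1.1).

The proof in [5] has four parts. It bounds the decrease of $l$ by an auxiliary quadratic form, compares that form with the error in a Kullback-Leibler estimate, deduces convergence, and finally verifies the Kuhn-Tucker conditions at the limit.

We shorten this in two ways. First, we express everything through the *new* iterate. The step rule then says simply that $2\omega_nLx_j^{n+1}\le1$. The only error term is a multiple of $\langle\nabla l(x^n),x^n-x^{n+1}\rangle$, and this number is at most twice the decrease of $l$. No auxiliary form has to be estimated. Second, we sum the resulting inequality, which bounds the iterates and shows that all their accumulation points are optimal. The compact level sets, the fixed point argument and the Kuhn-Tucker conditions all drop out. What remains is Lemma 3.1 and the first two paragraphs of Section 4.

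The ingredients are not new. The logarithmic estimate in (3.4) is the one used in [5] for the implicit algorithm. The idea of adding a multiple of $l$ to the divergence is also from [5]. Indeed, inequality (3.1), with a larger constant, is reached in the proof of Lemma 4.4 there, after which its last term is discarded. The closing subsequence argument is that of VARDI et al. [11]. Summing such inequalities is standard for proximal methods, see CHEN and TEBOULLE [2].

Variants of (1.2) with line searches were studied by IUSEM [6] and IUSEM et al. [7]. The later argument closest in outline to ours is that of AUSLENDER and TEBOULLE [1], who treat interior gradient methods through strongly convex proximal distances, a sufficient decrease condition and summable perturbations of monotone sequences. We need neither that framework nor a perturbation lemma. (These three papers are described from memory.) MALITSKY and POSCH [9] conclude as we do for an exponential update with Polyak's stepsize, and MODRZYK et al. [10] obtain an $O(1/n)$ rate for a related scheme for Poisson data. We know of no shorter proof than the one below for the algorithm (1.2), (2.1).

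One correction to [5] is unavoidable. The report defines the Lipschitz constant $L$ on a segment that need not contain $x^{n+1}$, but applies it to the pair $x^n,x^{n+1}$. We prove the theorem for $L$ as it is used there. Section 6, which is independent of the convergence proof, shows that the literal statement is false.

## 2. Assumptions

We assume the following about $l$.

**2.1** It is convex and continuously differentiable on $\mathbb R^N_+$.

**2.2** It attains its minimum $l_*$ on $\mathbb R^N_+$. This holds in particular if its level sets are compact.

**2.3** Its gradient is Lipschitz continuous on compact subsets of $\mathbb R^N_+$.

Fix $M>0$. As in [5], let $\omega_n=\omega(x^n)$, where

$$\omega(x)=\Bigl(\max\bigl\{M,\ 2\|\nabla l(x)\|_\infty,\ 2\|L(x)\,x-\tfrac12\nabla l(x)\|_\infty\bigr\}\Bigr)^{-1}, \tag{2.1}$$

and write (1.2) as $x^{n+1}=G(x^n)$. Whatever $L(x)$ is, the second entry of the maximum puts $G(x)$ in the box $\{w:\frac23x\le w\le2x\}$. So the iterates stay positive. Our requirement on $L$ is:

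**2.4** The function $L(x)\ge0$, defined for $x>0$, is bounded on bounded sets, and

$$\|\nabla l(x)-\nabla l(G(x))\|_2\le L(x)\,\|x-G(x)\|_2. \tag{2.2}$$

By 2.3, the Lipschitz constant of $\nabla l$ on the box qualifies. So does its Lipschitz constant on the arc traced by (1.2) as $\omega$ runs from $0$ to $(2\|\nabla l(x)\|_\infty)^{-1}$. The proof in [5] uses (2.2) in its Lemma 4.1. It uses the boundedness tacitly, to keep $\omega_n$ away from zero in the Kuhn-Tucker argument.

For $z\ge0$ and $x>0$, with $0\log0=0$, the Kullback-Leibler divergence satisfies

$$d(z\|x)=\sum_j\Bigl(z_j\log\frac{z_j}{x_j}+x_j-z_j\Bigr)\ \ge\ \sum_j\bigl(\sqrt{x_j}-\sqrt{z_j}\bigr)^2. \tag{2.3}$$

For $z_j>0$ this is $\log t\le t-1$ at $t=\sqrt{x_j/z_j}$, and for $z_j=0$ both terms equal $x_j$. Term by term we also see that $d(z\|x)\to0$ as $x\to z$.

## 3. Monotonicity of the explicit algorithm

Put

$$e(z\|x)=d(z\|x)+\frac2M\,[\,l(x)-l(z)\,].$$

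LEMMA 3.1. *Assume 2.1 and 2.4. For all $x>0$ and $z\ge0$,*

$$e(z\|G(x))\le e(z\|x)-\omega(x)\,[\,l(x)-l(z)\,]. \tag{3.1}$$

PROOF. Write $y=G(x)$, $g=\nabla l(x)$, $\omega=\omega(x)$ and $L=L(x)$, so that $\omega g_j=x_j/y_j-1$. By (2.1) we have $2\omega Lx_j\le1+\omega g_j$, that is, $2\omega Ly_j\le1$. Hence

$$\langle g,x-y\rangle=\sum_j\frac{(x_j-y_j)^2}{\omega y_j}\ge2L\|x-y\|_2^2. \tag{3.2}$$

By convexity, (2.2) and (3.2),

$$l(x)-l(y)\ge\langle\nabla l(y),x-y\rangle\ge\langle g,x-y\rangle-L\|x-y\|_2^2\ge\tfrac12\langle g,x-y\rangle\ge0. \tag{3.3}$$

Since $\log(x_j/y_j)\le\omega g_j$ and $x_j-y_j=\omega g_jy_j$,

$$d(z\|y)-d(z\|x)=\sum_j\Bigl(z_j\log\frac{x_j}{y_j}+y_j-x_j\Bigr)\le\omega\langle g,z-y\rangle. \tag{3.4}$$

The right side is $\omega\langle g,z-x\rangle+\omega\langle g,x-y\rangle$. The first term is at most $\omega[l(z)-l(x)]$ by convexity. The second is at most $\frac2M[l(x)-l(y)]$ by (3.3) and $\omega\le1/M$. □

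## 4. Convergence of the explicit algorithm

Let $z$ be a minimizer, so that $e(z\|x)\ge d(z\|x)\ge0$. Summing (3.1) gives

$$d(z\|x^{n+1})+\sum_{k=0}^{n}\omega_k\,[\,l(x^k)-l_*\,]\le e(z\|x^0). \tag{4.1}$$

The first term and (2.3) show that the iterates are bounded. By (2.1) and 2.4, therefore, $\bar\omega=\inf_k\omega_k>0$. The second term now shows that $l(x^n)\to l_*$.

Thus $\{x^n\}$ has an accumulation point $x^*$, and $x^*$ is a minimizer. By (3.1) the sequence $e(x^*\|x^n)$ is nonincreasing. It tends to zero along a subsequence converging to $x^*$, so it tends to zero. Then $d(x^*\|x^n)\to0$, and $x^n\to x^*$ by (2.3).

Since $l(x^n)$ is nonincreasing by (3.3), the bound (4.1) also gives a rate. We have proved the following.

THEOREM 4.1. *Under Assumptions 2.1–2.4, the sequence generated by (1.2) and (2.1) from any $x^0>0$ converges to a solution of (1.1). Moreover $\bar\omega=\inf_n\omega_n>0$, and for every solution $z$,*

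$$l(x^n)-l_*\le\frac{e(z\|x^0)}{(n+1)\,\bar\omega}.$$

Note that the step rule served only to ensure positivity, the bounds $\bar\omega\le\omega_n\le1/M$, and the inequality $l(x)-l(y)\ge\frac12\langle g,x-y\rangle\ge0$. The proof covers any rule with these three properties.

## 5. Application to a linear model

Let $l(x)=\frac12\|Ax-b\|_2^2$, where $A$ is nonnegative and $A^Tb>0$. Then $A$ has no zero column, so $l$ has compact level sets in $\mathbb R^N_+$. With $Q=A^TA$, the image space reconstruction algorithm of DAUBE-WITHERSPOON and MUEHLLEHNER [3] maps $x>0$ to the positive vector

$$y_j=x_j[A^Tb]_j\big/[Qx]_j .$$

After rescaling the variables we may assume that every $[A^Tb]_j=1$. The algorithm is then (1.2) with $\omega_n=1$. For $g=\nabla l(x)$ and $h=x-y$ we have $g_j=h_j[Qx]_j/x_j$. An identity familiar from LEE and SEUNG [8] gives

$$\langle g,h\rangle-\langle h,Qh\rangle=\tfrac12\sum_{i,j}q_{ij}x_ix_j\Bigl(\frac{h_i}{x_i}-\frac{h_j}{x_j}\Bigr)^2\ge0 .$$

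Hence $l(x)-l(y)=\langle g,h\rangle-\frac12\langle h,Qh\rangle\ge\frac12\langle g,h\rangle\ge0$, and our proof applies with $M=\bar\omega=1$. So the algorithm converges from any positive start to a nonnegative least squares solution. This recovers the result of DE PIERRO [4] for a unique solution and its extension in [5].

## 6. Failure of the step rule as printed

In this section products and quotients of vectors are componentwise. The report [5] takes $L(x)$ to be the Lipschitz constant of $\nabla l$ on the segment

$$\bigl\{x\,(1-t\nabla l(x)):\ 0\le t\le(2\|\nabla l(x)\|_\infty)^{-1}\bigr\}. \tag{6.1}$$

PROPOSITION 6.1. *With this choice of $L$, for every $M>0$ there are a dimension $N$, a smooth convex $l$ with compact level sets, and an $x^0>0$ for which the iterates are periodic and not constant.*

PROOF. For $x>0$ and $\|u\|_\infty=\frac12$, call the move from $x$ to $x/(1+u)$ a *step*, and call $[x,\,x(1-u)]$ its *segment*. If $\nabla l=cu$ on this segment, with $c\ge M$, then it is the segment (6.1). In that case $L=0$ and $\omega=1/c$, so the algorithm takes exactly this step.

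Suppose that a closed chain of steps is cut into consecutive blocks, with $u=u^k$ throughout block $k$. Let $P_k$ be the union of the segments of block $k$, and suppose that

$$\langle u^k,p\rangle<\langle u^k,q\rangle\qquad\text{for } q\in P_k,\ p\in P_i,\ i>k. \tag{6.2}$$

Choose affine functions $f_k$ with gradient $u^k$, positive on $P_k$ and negative on all later $P_i$. Working backwards, choose $c_k\ge M$ so large that $c_kf_k>c_if_i$ on $P_k$ for all $i>k$. For $i<k$ this inequality holds by the signs. For large $R$, the convex function $\max\{\|x\|_2-R,\ \max_kc_kf_k(x)\}$ therefore equals $c_kf_k$ near $P_k$. Convolving it with a smooth probability density of small support gives the required $l$.

It remains to construct the chain. Let $m$ be large, let $\varepsilon=m^{-4}$, and write $x=(s,a_0,\dots,a_m)$. Start at the positive point with

$$s=2,\qquad\sum_ja_j^0=\varepsilon,\qquad\sum_{j>k}a_j^0=\tfrac3{16}\,\varepsilon\,\bigl(\tfrac{41}{80}\bigr)^k\quad(0\le k<m).$$

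*Stage I* has $m$ one-step blocks, $k=0,\dots,m-1$. The entries of $u^k$ are $\eta_k$ for $s$, $\frac14$ for $a_0,\dots,a_k$, and $-\frac12$ for the rest. Here $\eta_k=m^{-2}$, except that $\eta_{m-2}=\eta_{m-1}=\frac12$. Since $\frac45\cdot\frac{13}{16}+2\cdot\frac3{16}=\frac{41}{40}$, induction shows that before step $k$

$$\sum_ja_j=T_k:=\varepsilon\bigl(\tfrac{41}{40}\bigr)^k,\qquad\sum_{j>k}a_j=\tfrac3{16}T_k .$$

Let $s_{k+1}$ be the value of $s$ after step $k$. As $m\to\infty$ we have $s_{m-2}\to2$ and $s_m\to\frac89$.

*Stage II* is one block of $2m$ steps with $u=(-\delta,\frac12,\dots,\frac12)$, where $(1-\delta)^{2m}=s_m$. Thus $m\delta\to\frac12\log\frac89$. The stage ends with $s=1$ and $a_j\le2^m(\frac23)^{2m}a_j^0<a_j^0$.

*Stage III* has one-step blocks. As long as some $a_j<a_j^0/2$, double those coordinates, using the entry $-\frac12$ for them and $0$ elsewhere. Then close the chain by a step with entries $-\frac12$ for $s$ and $a_j/a_j^0-1$ for $a_j$. On all segments of this stage, $1\le s\le\frac32$ and $\sum_ja_j\le\varepsilon$.

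We check (6.2) for large $m$. For the last block there is nothing to prove. In any other block of Stage III, a coordinate being doubled reaches only $\frac32$ times its current value on the segment. On later segments it is at least twice that value, so (6.2) holds.

In Stage II we have $s\le1-\delta^2$ on every segment, so $\langle u,q\rangle\ge-\delta+\delta^3$. Later points satisfy $\langle u,p\rangle\le-\delta+\varepsilon/2$, and $\varepsilon/2<\delta^3$.

For block $k$ of Stage I, the minimum over the segment occurs at its far end, which gives

$$\langle u^k,q\rangle\ge(\eta_k-\eta_k^3)\,s_{k+1}+\tfrac3{256}T_k. \tag{6.3}$$

After this step $\sum_{j\le k}a_j=\frac{13}{20}T_k<\frac34T_k=2\sum_{j>k}a_j$. The inequality between these two sums persists on the later segments of Stages I and II, because there $a_0,\dots,a_k$ share the largest entry of $u$ among the $a_j$. So the $a_j$ contribute at most $0$ to $\langle u^k,p\rangle$ on those segments, and at most $\varepsilon/4$ in Stage III. There are two cases.

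- If $k<m-2$, all later points satisfy $\langle u^k,p\rangle\le\eta_ks_{k+1}$. This is less than the right side of (6.3), since $2m^{-6}<\frac3{256}m^{-4}$.
- If $k\ge m-2$, all later points satisfy $\langle u^k,p\rangle\le1$, while the right side of (6.3) tends to infinity with $m$. □
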